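# Pure Exploration with Infinitely Many Arms under a First-Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandit problems in which the arms form a separable metric space, the mean-payoff function is continuous, and the rewards have absolute first moments at most $B$. The environment is fixed and the number of rounds tends to infinity. Bubeck, Munos and Stoltz (2008) asserted that the simple regret can be driven to zero in this setting. We show that this fails on every infinite space. If the space is noncompact or has infinitely many accumulation points, the best possible guarantee on the upper limit of the expected simple regret is exactly $\kappa B$, where $\kappa=0.4151\ldots$ is explicit. The same value holds for the per-round cumulative regret, and the lower bound uses at most three reward values per arm.

We then ask which structure restores consistency. For convex classes of continuous mean-payoff functions on a compact space, bounded by $B/3$, we give a necessary and sufficient condition. For infinite-dimensional linear bandits with parameter norm at most $B/3$, it shows that the cube is the only $\ell_p$ ball of arms on which the regret can vanish. On the Hilbert ball, with parameter norm at most $S\le B/2$, the best guarantee is exactly $S/(2e^{3/2})$.

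## 1 Introduction and motivation

In a bandit problem, a forecaster repeatedly picks an arm and observes a random reward. It can be judged by what it earns along the way, through the cumulative regret, or by the arm it recommends at the end, through the simple regret. The weakest useful requirement is consistency: in each fixed environment, the simple regret, or the cumulative regret per round, should tend to zero. With finitely many arms, the law of large numbers gives consistency as soon as the rewards have a mean (Robbins, 1952). For countably many arms, results under moment conditions go back to Mallows and Robbins (1964).

Bubeck, Munos and Stoltz (2008, Section 7) call a family of environments *explorable* when one forecaster is consistent on all of it. They state, without a detailed proof, that continuous environments on a separable space are explorable when the rewards are real-valued with first moments below a fixed $B$. The journal version (Bubeck et al., 2011) treats rewards in $[0,1]$, and proves that separability then characterizes the explorable metric spaces. We show that the earlier statement is false, and we determine what can be guaranteed in its place. The theorem for bounded rewards is unaffected.

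A small example conveys the difficulty. One arm always pays $-1/2$. Each of infinitely many others pays $-T$ with probability $1/T$ and $0$ otherwise, where $T$ depends on the arm. These arms have mean $-1$, but for a long time they resemble an arm that always pays $0$. A consistent forecaster must eventually trust an arm whose record stays clean. The environment can therefore lure it to one bad arm after another.

Work on heavy tails usually assumes a moment of order greater than one. See Bubeck et al. (2013) for finitely many arms, and Kleinberg et al. (2008) and Lu et al. (2019) for metric spaces. Hanneke and Wang (2024) characterize the function classes that can be learned with a uniform number of pulls, under bounded or bounded-variance noise. Do and Nguyen (2026) allow merely integrable rewards, with finitely many arms. It is classical that a first moment gives no guarantee that is uniform over environments at a fixed sample size (Bahadur and Savage, 1956). Our lower bounds concern one fixed environment and unlimited data, so they have no analogue for finitely many arms. The closest phenomenon we know is in Dembo and Peres (1994), where consistent tests about a mean behave differently under a first moment than under higher moments. We know of no earlier computation of the values below, nor of a characterization of explorability under a first-moment bound.

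Several of our tools are borrowed. Hiding part of a mean in a rare event is the device of Bahadur and Savage. Our use of Baire's theorem is a form of the locking-sequence argument of Blum and Blum (1975); a category argument about logarithmic regret with two arms appears in arXiv:2612.15875 (Appendix C). The random threshold and the equalizing weights of Section 3 adapt the minimax-regret pricing solution of Bergemann and Schlag (2008).

**Structure of the paper:** Section 2 sets out the model and shows that simple and cumulative regrets lead to the same value. Section 3 proves the main theorem, with a forecaster in Section 3.1 and a matching lower bound in Section 3.2. Section 4 characterizes the explorable convex classes on compact spaces, for means bounded by $B/3$. Section 5 treats linear bandits.

## 2 Problem setup, notation

The arms form a separable metric space $\mathcal X$ with its Borel $\sigma$-field. An environment is a Markov kernel $M$ from $\mathcal X$ to $\mathbb R$ such that each $M(x)$ has a finite mean $\mu(x)$. It is *continuous* if $\mu$ is continuous. For a class $F$ of continuous functions, $\mathcal E_B(F)$ is the family of environments such that
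$$\mu\in F\qquad\text{and}\qquad \int |y|\,M(x,\mathrm dy)\le B\quad\text{for all }x\in\mathcal X .$$
We write $\mathcal E_B$ when $F$ contains all continuous functions. The forecaster knows the family and plays as in Figure 1.

> The forecaster draws a private random seed $U$. In round $t=1,2,\ldots$:
>
> 1. it pulls an arm $I_t$, a measurable function of $(U,Y_1,\ldots,Y_{t-1})$;
> 2. it receives a reward $Y_t$, whose law given $U$ and the past is $M(I_t)$;
> 3. it recommends an arm $J_t$, a measurable function of $(U,Y_1,\ldots,Y_t)$.

*Figure 1: Pure exploration on a space of arms.*

With $\mu^*=\sup\mu$, the simple and cumulative regrets are
$$r_n=\mu^*-\mu(J_n),\qquad R_n=\sum_{t=1}^n\big(\mu^*-\mu(I_t)\big).$$
A family $\mathcal E$ is *explorable* if some forecaster has $\mathbb E r_n\to0$ in every $M\in\mathcal E$.

**Goal:** We want to decide which families are explorable and, for the others, to compute the value
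$$V(\mathcal E)=\inf_{\text{forecasters}}\ \sup_{M\in\mathcal E}\ \limsup_{n\to\infty}\ \mathbb E r_n .$$

The first lemma restates the equivalence of Bubeck et al. (2011) in quantitative form. It transfers all our results to the cumulative regret.

**Lemma 1** *Suppose $|\mu|\le B$ throughout $\mathcal E$. Then neither explorability nor $V(\mathcal E)$ changes when $\mathbb E r_n$ is replaced by $\mathbb E R_n/n$.*

**Proof:** Recommending a uniformly chosen past pull gives $\mathbb E r_n=\mathbb E R_n/n$. Conversely, run a given forecaster only in the rounds that are perfect squares. In the other rounds, pull its latest recommendation and discard the reward. In terms of the simple regrets of the given forecaster,
$$\mathbb E R_n\le 2B\sqrt n+\sum_{t\le n}\mathbb E r_{\lfloor\sqrt t\rfloor}.$$
Hence $\limsup\mathbb E R_n/n\le\limsup\mathbb E r_n$. ■

Let $P_n^M$ be the law of $J_n$ under $M$, and put $\Delta(f,P)=\sup f-\int f\,\mathrm dP$. Thus $\mathbb E r_n=\Delta(\mu,P_n^M)$. Running a forecaster with the same seed in two environments, and coupling the rewards maximally until they first differ, gives
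$$\big\|P_n^M-P_n^{M'}\big\|_{\rm TV}\le\sum_{t=1}^n\mathbb E_M\big\|M(I_t)-M'(I_t)\big\|_{\rm TV}.\tag{1}$$
By scaling, we take $B=1$ in all remaining proofs.

## 3 Arbitrary continuous mean-payoff functions

Call $\mathcal X$ *rich* if it is noncompact or has infinitely many accumulation points. Examples are $\mathbb N$, $[0,1]^d$ and $\mathbb R^d$. Define
$$u=\frac{1+\sqrt{1-2/e}}2,\qquad \kappa=4(1-u)+2\ln u=0.4151\ldots,$$
and note that $2u(1-u)=1/e$.

**Theorem 2 (Main theorem)** *If the separable metric space $\mathcal X$ is rich, then*
$$V(\mathcal E_B)=\kappa B .$$
*If $\mathcal X$ is only assumed infinite, then $B/e\le V(\mathcal E_B)\le\kappa B$. Both lower bounds hold even when every $M(x)$ is supported on at most three points of $(-\infty,B]$.*

### 3.1 A random threshold keeps the regret at $\kappa B$...

The moment bound limits how misleading an arm can be. Let $[y]_m$ denote the projection of $y$ onto $[-m,m]$, and put
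$$\varphi(a)=a+|a|-1 .$$
This function is nondecreasing and $2$-Lipschitz. If $\mathbb E|Y|\le1$ and $a=\mathbb E[Y]_m$, then $|\mathbb EY-a|\le\mathbb E|Y|-\mathbb E|[Y]_m|\le1-|a|$. Therefore
$$\mathbb EY\ge\varphi(a).\tag{2}$$

Let $\psi(s)=\operatorname{sign}(s)(1-e^{-|s|})$. It maps $\mathbb R$ increasingly onto $(-1,1)$ and satisfies $\psi'=1-|\psi|$. Fix a dense sequence $(x_k)$ in $\mathcal X$. The *threshold forecaster* works in stages $m=1,2,\ldots$

1. For each $k\le m$, pull $x_k$ exactly $m^3$ times. Let $\widehat a_k$ be the average of the clipped rewards $[Y]_m$, projected onto $[-1,1]$.
2. Let $\widehat A=\max_{k\le m}\widehat a_k$. Draw $\zeta$ uniformly in $[0,1]$ and set $p=\psi\big(\psi^{-1}(\widehat A)-\zeta\big)$. If $|\widehat A|=1$, set $p=\widehat A$.
3. Until the next stage ends, recommend the arm $x_k$ of *smallest index* such that $\widehat a_k\ge p$.

**Proposition 3** *The threshold forecaster has $\limsup\mathbb E r_n\le\kappa$ in every environment of $\mathcal E_1$.*

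**Proof:** We first bound $\widehat A-\mathbb E_\zeta p$. If $\widehat A=\psi(s)$, it equals
$$D(s)=\psi(s)-\int_{s-1}^s\psi(t)\,\mathrm dt=\int_0^1(1-t)\,e^{-|s-t|}\,\mathrm dt .$$
So $D$ increases on $(-\infty,0]$ and decreases on $[1,\infty)$. On $[0,1]$,
$$D(s)=2-2s-2e^{-s}+e^{s-1}.$$
The derivative is positive at $0$, negative at $1$, and vanishes in between only when $e^{-s}=u$. Substitution gives $\max D=\kappa$.

Next, for $c\le\widehat A$, the identity $\psi'=1-|\psi|$ gives
$$\mathbb E_\zeta\big[(1-|p|)\mathbb I_{\{p>c\}}\big]=\int_{s-1}^s\psi'(t)\,\mathbb I_{\{\psi(t)>c\}}\,\mathrm dt\le\widehat A-c .$$
Since $\varphi(p)=p-(1-|p|)$, we obtain
$$\mathbb E_\zeta\big[p\,\mathbb I_{\{p\le c\}}+\varphi(p)\,\mathbb I_{\{p>c\}}\big]\ge c-\kappa .\tag{3}$$
This also holds when $|\widehat A|=1$, for then $\varphi(p)=p=\widehat A$.

Fix an environment and $\varepsilon>0$. Choose $k_0$ with $\mu(x_{k_0})\ge\mu^*-\varepsilon$. Let $\bar a_k$ be the mean of $[Y]_m$ under $M(x_k)$. For $m$ large, $m\ge k_0$ and $|\bar a_k-\mu(x_k)|\le\varepsilon$ for all $k\le k_0$. A clipped reward has variance at most $m$. By Chebyshev's inequality, with probability at least $1-1/(m\varepsilon^2)$,
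$$|\widehat a_k-\bar a_k|\le\varepsilon\qquad\text{for all }k\le m .$$

On this event, put $c=\widehat a_{k_0}\ge\mu^*-3\varepsilon$, and let $x_k$ be the recommended arm. If $p\le c$, then $k\le k_0$, so $\mu(x_k)\ge p-2\varepsilon$. If $p>c$, then (2) gives
$$\mu(x_k)\ge\varphi(\bar a_k)\ge\varphi(p)-2\varepsilon .$$
By (3), the expected regret given the data is at most $\kappa+5\varepsilon$. The regret never exceeds $2$, and $\varepsilon$ is arbitrary. ■

### 3.2 ... and on rich spaces no forecaster does better

We prove a more flexible lower bound. Fix $-1<a_0<A\le1$ and a nondecreasing function $b:[a_0,A]\to[-1,a_0]$. For $a\in(a_0,A]$ and $T\in\mathbb N=\{1,2,\ldots\}$, put
$$\nu_{a,T}=\Big(1-\frac1T\Big)\delta_a+\frac1T\,\delta_{a-T(a-b(a))},\qquad \nu_{a,\infty}=\delta_a .$$
For finite $T$ the mean of $\nu_{a,T}$ is $b(a)$, yet $\nu_{a,T}\to\delta_a$ in total variation. Let $\mathcal G$ be the family of continuous environments in which each $M(x)$ is a mixture of a Dirac mass at a point of $[-1,a_0]$ and one law $\nu_{a,T}$, with $T\le\infty$.

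**Theorem 4** *Assume that $\mathcal X$ is rich, or that $\mathcal X$ is infinite and $b$ is constant. Then*
$$V(\mathcal G)\ge\int_{a_0}^AH(a)\,\mathrm da,\qquad\text{where}\quad H(a)=\frac{a_0-b(a)}{a-b(a)} .$$

**Proof:** The idea is to force one distribution of recommendations to be good for a whole ladder of mean-payoff functions. Fix $v>V(\mathcal G)$ and a forecaster with $\limsup\mathbb E r_n<v$ throughout $\mathcal G$. Fix $L\ge1$, and put $a_j=a_0+j(A-a_0)/L$ and $b_j=b(a_j)$.

*Step 1: sites.* A site is a pair $s=(j,k)$ with $1\le j\le L$ and $k\in\mathbb N$. We construct disjoint nonempty open sets $O_s$ and a continuous $f_0:\mathcal X\to[-1,a_0]$ such that $\max f_0=a_0$ and $f_0=b_j$ on $O_{(j,k)}$.

Recall that an infinite open subset of a metric space contains infinitely many disjoint nonempty open sets. Each nonempty open set carries a *bump*, that is, a continuous function into $[0,1]$ that attains $1$ and vanishes outside the set.

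If $b$ is constant, choose the $O_s$ and one further open set, all disjoint. Take $f_0=b+(a_0-b)\chi$, where $\chi$ is a bump on the further set.

If $\mathcal X$ is rich, it contains $L+1$ disjoint infinite closed sets. Indeed, one can split an infinite closed discrete set, or take small closed balls around distinct accumulation points. By normality, these sets have open neighborhoods $G_0,\ldots,G_L$ with disjoint closures. Tietze's theorem gives $f_0$ equal to $a_0$ on $G_0$ and to $b_j$ on $G_j$ for $j\ge1$. Choose the $O_{(j,k)}$ inside $G_j$.

*Step 2: environments.* Let $\chi_s$ be a bump on $O_s$. Let $\Omega$ be the product, over all sites, of the compact space $\mathbb N\cup\{\infty\}$. For $\omega\in\Omega$, define
$$M_\omega(x)=\big(1-\chi_s(x)\big)\delta_{b_j}+\chi_s(x)\,\nu_{a_j,\omega_s}\qquad\text{if }x\in O_s,\ s=(j,k),$$
and $M_\omega(x)=\delta_{f_0(x)}$ elsewhere. If $Z=\{s:\omega_s=\infty\}$ is finite, then $M_\omega\in\mathcal G$, with mean-payoff function
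$$f_Z=f_0+\sum_{s=(j,k)\in Z}(a_j-b_j)\chi_s .$$
For each $x$, the map $\omega\mapsto M_\omega(x)$ is continuous in total variation. By (1) and bounded convergence, so is $\omega\mapsto P_n^\omega:=P_n^{M_\omega}$ for each $n$.

*Step 3: locking.* Let $\sigma$ assign values to finitely many sites, and let $[\sigma]$ be the set of $\omega$ that agree with it. Let $Z$ be the set of sites to which it assigns $\infty$. We claim that there are an integer $N$ and an extension $\sigma'$ of $\sigma$ by finitely many finite values such that
$$\Delta(f_Z,P_n^\omega)\le v\qquad\text{for all }n\ge N\text{ and all }\omega\in[\sigma'].\tag{4}$$

Let $\Omega_\sigma$ be the set of $\omega\in[\sigma]$ that are finite at every unassigned site. It is homeomorphic to $\mathbb N^{\mathbb N}$, it is dense in $[\sigma]$, and all its environments have mean $f_Z$. The sets
$$C_N=\{\omega\in\Omega:\Delta(f_Z,P_n^\omega)\le v\text{ for all }n\ge N\}$$
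are closed by Step 2. They cover $\Omega_\sigma$ by the choice of the forecaster. By Baire's theorem, some $C_N$ contains a basic open subset $\Omega_{\sigma'}$ of $\Omega_\sigma$. It then contains the closure $[\sigma']$, which proves (4).

Note that (4) also covers points $\omega$ with further infinite coordinates, whose mean-payoff function is no longer $f_Z$.

*Step 4: the ladder.* Apply Step 3 to the empty assignment. Then, for $j=1,\ldots,L$ in turn, assign $\infty$ to an unassigned site $s_j=(j,k_j)$ and apply Step 3 again. Put $f_j=f_{\{s_1,\ldots,s_j\}}$, so that $\max f_j=a_j$. The successive sets $[\sigma']$ are nested. For $\omega$ in the last one and $n$ large, the law $P=P_n^\omega$ therefore satisfies
$$\Delta(f_j,P)\le v\qquad\text{for all }j=0,\ldots,L .$$

The function $H$ is nonincreasing on $(a_0,A]$, with values in $[0,1]$. Put $H_0=1$, $H_j=H(a_j)$ and $H_{L+1}=0$. The numbers $\lambda_j=H_j-H_{j+1}$ form a probability vector, and
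$$\sum_{j=0}^L\lambda_jf_j=f_0+\sum_{j=1}^LH_j(a_j-b_j)\chi_{s_j}=f_0+\sum_{j=1}^L(a_0-b_j)\chi_{s_j}\le a_0 .$$
Consequently,
$$v\ge\sum_{j=0}^L\lambda_j\Delta(f_j,P)\ge\sum_{j=0}^L\lambda_ja_j-a_0=\sum_{j=1}^L(a_j-a_{j-1})H(a_j).$$
Let $L\to\infty$, and then let $v$ decrease to $V(\mathcal G)$. ■

The main theorem now follows by choosing $b=\varphi$.

**Proof of Theorem 2:** The upper bound is Proposition 3. Suppose $b=\varphi$ and $a_0<0$. For finite $T$, the rare atom of $\nu_{a,T}$ is negative, so
$$\int|y|\,\nu_{a,T}(\mathrm dy)=|a|+a-\varphi(a)-\frac{|a|+a}T\le1 .$$
Hence $\mathcal G\subset\mathcal E_1$. Each arm in $\mathcal G$ has at most three reward values, none above $A$.

If $\mathcal X$ is rich, take $A=1-u$ and $a_0=\varphi(A)=1-2u$. Then $1+a_0=2(1-u)=1/(eu)$, and
$$\int_{a_0}^AH=\int_{a_0}^0\frac{1+a_0}{1+a}\,\mathrm da+\int_0^{1-u}\Big(2-\frac{2u}{1-a}\Big)\mathrm da .$$
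The two integrals equal $2(1-u)(1+\ln u)$ and $2(1-u)+2u\ln u$. Their sum is $\kappa$.

For any infinite $\mathcal X$, the choices $b\equiv-1$ and $1+a_0=(1+A)/e$ give
$$V(\mathcal G)\ge\frac{1+A}e .\tag{5}$$
When $A\le0$, this $b$ coincides with $\varphi$. Taking $A=0$ concludes the proof. ■

### 3.3 Other assumptions on the rewards

The obstruction comes only from large losses, and only from their lack of uniformity across arms.

**Proposition 5** *The family of environments in $\mathcal E_B$ such that*
$$\sup_x\int(-y-T)^+M(x,\mathrm dy)\to0\qquad\text{as }T\to\infty\tag{6}$$
*is explorable. If $\mathcal X$ is infinite and $\mathcal I$ is an interval meeting $(-B,B)$, the environments of $\mathcal E_B$ with rewards in $\mathcal I$ form an explorable family if and only if $\mathcal I$ is bounded below.*

**Proof:** Use the threshold forecaster with $p=\widehat A$. Since $[y]_m\le y+(-y-m)^+$, condition (6) gives $\bar a_k\le\mu(x_k)+\varepsilon$ for all $k$ once $m$ is large. On the event used in Proposition 3, the recommended arm then has mean at least $\widehat A-2\varepsilon\ge\mu^*-5\varepsilon$.

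Condition (6) holds if $\mathcal I$ is bounded below. Otherwise $\mathcal I$ contains $(-\infty,A]$ for some $A\in(-1,0]$, and (5) applies. ■

Any uniform bound on a moment of order $1+\epsilon$ implies (6). On rich spaces, the value thus jumps from $0$ to $\kappa B$ at order one.

The first-moment condition of Bubeck et al. (2008) might also be read as a bound on the means alone. The value is then larger.

**Proposition 6** *On every infinite separable metric space, the family of continuous environments with $|\mu|\le B$ has value $2B/e$.*

**Proof:** The lower bound is (5) with $A=1$. For the upper bound, use the threshold forecaster with $p=2e^{-\zeta}-1$, drawn once, and recommend $x_1$ when no arm qualifies. For each fixed $k$, $\widehat a_k\to\mu(x_k)$ in probability. So if $p<\mu^*$, the recommended arm has mean at least $p$ with probability tending to one. The variable $1+p$ has density $1/t$ on $[2/e,2]$. By Fatou's lemma,
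$$\liminf\mathbb E\big[1+\mu(J_n)\big]\ge\mathbb E\big[(1+p)\mathbb I_{\{p<\mu^*\}}\big]\ge1+\mu^*-\frac2e .$$
■

## 4 Explorable classes of mean-payoff functions

We now keep the noise arbitrary and restrict the means. For a probability measure $\pi$ on $\mathcal X$, write $d_\pi(f,g)=\int|f-g|\,\mathrm d\pi$.

Let $\mathcal X$ be compact. Call a class $F$ of continuous functions *$\pi$-stable* if, for all $f\in F$ and $\varepsilon>0$, there is $\rho>0$ with the following property: every $g\in F$ with $d_\pi(f,g)<\rho$ has a maximizer $x$ such that $f(x)\ge\max f-\varepsilon$.

**Theorem 7** *Let $\mathcal X$ be a compact metric space and $F$ a nonempty convex class of continuous functions with values in $[-B/3,B/3]$. Then $\mathcal E_B(F)$ is explorable if and only if $F$ is $\pi$-stable for some $\pi$. The "only if" part does not need convexity.*

We illustrate this on $[0,1]$ with $B=1$ and functions bounded by $1/3$. The functions with a prescribed Lipschitz constant are stable for Lebesgue measure, since among them $L^1$ convergence implies uniform convergence.

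The polynomials are stable for no $\pi$. Choose $z\in(0,1)$ with $\pi(\{z\})=0$, and put
$$f(x)=\frac x6,\qquad g_k(x)=f(x)+\frac16\big(1-(x-z)^2\big)^k .$$
Then $d_\pi(f,g_k)\to0$, while the maximizers of $g_k$ tend to the suboptimal point $z$. In particular, no forecaster is consistent for all Lipschitz constants at once.

### 4.1 Stability is necessary...

The next lemma extends the locking argument to classes that contain no bumps. Call a sequence $(f_0,\ldots,f_L)$ in $F$ *admissible* if
$$|f_L|+\sum_{j=1}^L|f_j-f_{j-1}|\le1\qquad\text{on }\mathcal X .$$
By the triangle inequality, its initial segments are admissible too.

**Lemma 8** *To every forecaster corresponds a probability measure $\pi$ on $\mathcal X$ with the following property. Suppose $\limsup\mathbb E r_n<v$ throughout $\mathcal E_1(F)$. Then one can attach a radius $\rho(f_0,\ldots,f_j)>0$ to each admissible sequence so that, whenever $(f_0,\ldots,f_L)$ is admissible and*
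$$d_\pi(f_j,f_{j-1})<\rho(f_0,\ldots,f_{j-1})\qquad\text{for }j=1,\ldots,L,\tag{7}$$
*some $M\in\mathcal E_1(F)$ with mean $f_L$ satisfies $\Delta(f_j,P_n^M)\le v$ for all $j\le L$ and all large $n$.*

**Proof:** *Step 1: the measure.* For $t\ge1$ and $y\in\mathbb Z^{t-1}$, consider the law of the arm $I_t(U,y)$ pulled after the rewards $y$. Let $\pi$ be a mixture of these countably many laws, with positive weights. In any integer-valued environment, the law of each $I_t$ is absolutely continuous with respect to $\pi$.

*Step 2: environments.* An *array* is a measurable map $w:\mathcal X\times(\mathbb Z\setminus\{0\})\to[0,1]$ whose *mass* $\sum_zw(x,z)$ is at most $1$ at every $x$. It defines an environment $M_w$ that pays $z$ with probability $w(x,z)/|z|$ and pays $0$ otherwise. The absolute first moment of $M_w(x)$ is the mass, and its mean is $\sum_z\operatorname{sign}(z)w(x,z)$. For a function $h$, let $e_T(h)$ have entry $h^+$ at $z=T$, entry $h^-$ at $z=-T$, and zeros elsewhere.

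Put $\|w-w'\|=\int\sum_z|w-w'|\,\mathrm d\pi$. We have
$$\|M_w(x)-M_{w'}(x)\|_{\rm TV}\le\sum_z|w(x,z)-w'(x,z)| .$$
By (1) and Step 1, the map $w\mapsto P_n^w:=P_n^{M_w}$ is continuous in total variation. It is unaffected by changes of $w$ on $\pi$-null sets.

For an admissible sequence, put $\beta_j=1-\sum_{i=1}^j|f_i-f_{i-1}|$. Let $W_j$ be the set of arrays with mean $f_j$ and mass at most $\beta_j$. It contains $e_1(f_j)$. It is complete modulo null sets: the constraints pass to $L^1$ limits almost everywhere, and the limit can be set to $e_1(f_j)$ on the exceptional set.

As in Theorem 4, Baire's theorem shows that every nonempty open subset of $W_j$ contains a point $w^j$ such that, for some $\eta_j>0$ and $N_j$,
$$\Delta(f_j,P_n^w)\le v\quad\text{for all }n\ge N_j\text{ and }w\in W_j\text{ with }\|w-w^j\|<\eta_j .\tag{8}$$

*Step 3: nested choices.* Along sequences satisfying (7), we choose $w^j$ and $\eta_j$ recursively, as functions of $(f_0,\ldots,f_j)$, and set $\rho(f_0,\ldots,f_j)=\eta_j/8$. The radii of other sequences are arbitrary. For $j=0$, any choice satisfying (8) will do. For $j\ge1$ we also ensure that
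$$\|w^j-w^{j-1}\|+d_\pi(f_j,f_{j-1})+\eta_j\le\eta_{j-1}.\tag{9}$$

Write $f=f_{j-1}$, $g=f_j$ and $h=|g-f|$. At each $x$, the entries of $w^{j-1}$ at positive and at negative integers sum to $f^++\alpha$ and $f^-+\alpha$ respectively, for some $\alpha\ge0$ with $|f|+2\alpha\le\beta_{j-1}$. Put $\alpha'=(\alpha-h)^+$. Define $w'$ by changing these two sums to $g^++\alpha'$ and $g^-+\alpha'$. To lower a sum, scale its entries. To raise it, add to the entry at $1$ or $-1$.

The array $w'$ has mean $g$ and mass $|g|+2\alpha'$. Where $\alpha'=0$, this mass is at most $\beta_j$ by admissibility. Elsewhere it is at most
$$|f|+h+2\alpha-2h\le\beta_{j-1}-h=\beta_j .$$
Thus $w'\in W_j$, and $\|w'-w^{j-1}\|\le3d_\pi(f,g)<3\eta_{j-1}/8$. Choose $w^j$ as in (8) within distance $\eta_{j-1}/4$ of $w'$, and shrink $\eta_j$ to at most $\eta_{j-1}/4$. This gives (9).

*Step 4: hidden corrections.* Take $M=M_{w^L}$ and fix $j\le L$. The array
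$$\widetilde w_T=w^L+e_T(f_j-f_L)$$
has mean $f_j$ and mass at most $\beta_L+|f_j-f_L|\le\beta_j$. Summing (9) gives $\|\widetilde w_T-w^j\|\le\eta_j-\eta_L<\eta_j$. So (8) applies to $\widetilde w_T$ for every $T$.

At every arm, $M_{\widetilde w_T}$ is within $1/T$ of $M$ in total variation. For fixed $n\ge N_j$, let $T\to\infty$ and use (1). We obtain $\Delta(f_j,P_n^M)\le v$. ■

**Proof of necessity in Theorem 7:** Take a consistent forecaster and its measure $\pi$, and apply Lemma 8 with $v=\varepsilon$. Every pair $(f,g)$ in $F$ is admissible, because the functions are bounded by $1/3$. If $d_\pi(f,g)<\rho(f)$, we get an environment $M$ with mean $g$ such that $\Delta(f,P_n^M)\le\varepsilon$ for large $n$. By consistency, $\Delta(g,P_n^M)\to0$.

Since $\mathcal X$ is compact, the laws $P_n^M$ have a weak limit point $P$. It is supported on the maximizers of $g$, and $\int f\,\mathrm dP\ge\max f-\varepsilon$. Hence one of these maximizers satisfies $f(x)\ge\max f-\varepsilon$. ■

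### 4.2 ... and for convex classes it is sufficient

**Proof of sufficiency in Theorem 7:** We estimate $\mu$ in $L^1(\pi)$, and then recommend a distribution that is good for several plausible functions at once.

*Step 1: estimation.* We use a partitioning estimate in the spirit of Stone (1977). In stage $m$, partition $\mathcal X$ into finitely many Borel cells of diameter at most $1/m$. In each cell $C$ of positive measure, pull $m^3$ independent arms drawn from $\pi(\cdot\mid C)$. Let $\widehat f_m$ be, on $C$, the average of the clipped rewards $[Y]_m$, and let it be zero on null cells.

Let $\mu_m(x)$ be the mean of $[Y]_m$ under $M(x)$. A clipped reward has variance at most $m$, so
$$\mathbb E\,d_\pi(\widehat f_m,\mu)\le\frac1m+d_\pi(\mu_m,\mu)+\sup_{\operatorname{dist}(x,x')\le1/m}|\mu(x)-\mu(x')| .$$
This tends to zero, by dominated convergence and uniform continuity.

*Step 2: candidates.* There is a sequence of triples $(f_i,\varepsilon_i,\rho_i)$, with $f_i\in F$ and $\varepsilon_i,\rho_i>0$, such that:

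- (a) every $g\in F$ with $d_\pi(g,f_i)\le4\rho_i$ has a maximizer $x$ with $f_i(x)\ge\max f_i-\varepsilon_i$;
- (b) for all $f\in F$ and $\varepsilon>0$, some $i$ has $\varepsilon_i\le\varepsilon$ and $\|f-f_i\|_\infty\le\min\{\varepsilon,\rho_i\}$.

Indeed, for each accuracy $1/j$, stability gives every $f\in F$ a radius $\rho$ as in (a). The open sup-norm balls of radius $\min\{1/j,\rho\}$ cover $F$. Since $C(\mathcal X)$ is separable, countably many of them suffice. We collect these over all $j$.

*Step 3: a common recommendation.* Let $\Lambda$ be a finite nonempty set of indices with $d_\pi(f_i,f_{i'})\le2\rho_i+2\rho_{i'}$ for all $i,i'\in\Lambda$. We claim that, for all nonnegative weights $\lambda_i$,
$$\max\sum_{i\in\Lambda}\lambda_if_i\ge\sum_{i\in\Lambda}\lambda_i(\max f_i-\varepsilon_i).\tag{10}$$

We argue by induction on $|\Lambda|$. Let $i$ have the largest radius. If all other weights vanish, (10) is clear. Otherwise, let $g$ be the weighted average of the other functions. By convexity, $g\in F$ and $d_\pi(g,f_i)\le4\rho_i$. Evaluate the sum at the maximizer of $g$ given by (a), and apply the induction hypothesis to $\Lambda\setminus\{i\}$. This proves (10).

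As $\Phi$ ranges over the probability measures on $\mathcal X$, the vectors $(\Delta(f_i,\Phi))_{i\in\Lambda}$ form a compact convex set. By (10), no hyperplane strictly separates it from $\prod_i(-\infty,\varepsilon_i]$. Hence there is $\Phi_\Lambda$ with $\Delta(f_i,\Phi_\Lambda)\le\varepsilon_i$ for all $i\in\Lambda$.

*Step 4: the forecaster.* After stage $m$, put
$$\Lambda_m=\{i\le m:d_\pi(\widehat f_m,f_i)\le2\rho_i\}.$$
Recommend a draw from $\Phi_{\Lambda_m}$, or a fixed arm if $\Lambda_m$ is empty. Given $\varepsilon>0$, take $i$ as in (b) for $f=\mu$. By Step 1, $i\in\Lambda_m$ with probability tending to one. On that event, $\Delta(\mu,\Phi_{\Lambda_m})\le3\varepsilon$. ■

## 5 Linear bandits

Let $E$ be a separable Banach space. The arms form the unit ball $\mathcal X$ of its dual, which is compact and metrizable in the weak\* topology. For $S>0$, let
$$F_S=\{x\mapsto\langle\theta,x\rangle:\theta\in E,\ \|\theta\|\le S\}.$$
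The best mean payoff under $\theta$ is $\|\theta\|$. By Proposition 5, all these problems are explorable when the rewards are uniformly bounded. Under a first-moment bound, the answer depends on the geometry.

### 5.1 Which sets of arms are explorable

**Corollary 9** *Let $0<S\le B/3$. Then $\mathcal E_B(F_S)$ is explorable if and only if there is a probability measure $\pi$ on $\mathcal X$ such that*
$$\|\theta+h_k\|-\|h_k\|\to\|\theta\|\tag{11}$$
*for every $\theta\in E$ and every bounded sequence $(h_k)$ in $E$ with $d_\pi(h_k,0)\to0$. This forces every weakly null sequence of $E$ to tend to zero in norm.*

*In particular, let $\mathcal X$ be the unit ball of the infinite-dimensional space $\ell_p$, with $E=\ell_q$ for the conjugate exponent $q$, or $E=c_0$ if $p=1$. Then $\mathcal E_B(F_S)$ is explorable if and only if $p=\infty$.*

Condition (11) is an analogue, for convergence in $L^1(\pi)$, of property $(m_1^*)$ of Kalton and Werner (1995).

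**Proof:** By Theorem 7, it suffices to show that (11) is equivalent to $\pi$-stability. Assume (11). Any maximizer $x_k$ of $\theta+h_k$ satisfies
$$\langle\theta,x_k\rangle\ge\|\theta+h_k\|-\|h_k\|\to\|\theta\|,$$
which gives stability.

Conversely, assume stability, and rescale so that $\|\theta\|,\|h_k\|\le S/2$. Fix $t\in(0,1)$. Stability at $t\theta$ gives maximizers $x_k$ of $t\theta+h_k$ with $\langle\theta,x_k\rangle\to\|\theta\|$. Hence
$$\|\theta+h_k\|\ge\|t\theta+h_k\|+(1-t)\langle\theta,x_k\rangle\ge\|h_k\|+(1-2t)\|\theta\|-o(1).$$
Letting $t\to0$ and using the triangle inequality proves (11).

Now assume (11), and suppose $(h_k)$ is weakly null with $\|h_k\|\ge c>0$. It is bounded, and $d_\pi(h_k,0)\to0$ by dominated convergence. Repeated use of (11) gives a subsequence such that, for all $n$,
$$\Big\|\sum_{j\le n}h_{k_j}\Big\|\ge\sum_{j\le n}\|h_{k_j}\|-\frac c2 .$$
A maximizer $x_n$ of the $n$-th sum has $\langle h_{k_j},x_n\rangle\ge c/2$ for all $j\le n$. A weak\* limit point of $(x_n)$ has this property for all $j$, a contradiction.

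For $p<\infty$, the unit vectors of $E$ are weakly null, so explorability fails. For $p=\infty$, we have $E=\ell_1$. Let $\pi$ charge every coordinate vector of $\mathcal X$. Then $d_\pi(h_k,0)\to0$ implies coordinatewise convergence to zero, which in $\ell_1$ implies (11). ■

### 5.2 The minimax value on the Hilbert ball

**Theorem 10** *Let $E=\ell_2$ and $0<S\le B/2$. Then*
$$V\big(\mathcal E_B(F_S)\big)=\frac{S}{2e^{3/2}} .$$

**Proof:** Put $\tau=1/(2e^{3/2})$ and $t_0=4\tau^2=e^{-3}$. Define
$$G(t)=\frac t{4\tau}\ \text{ on }[0,t_0],\qquad G(t)=\sqrt t-\tau\ \text{ on }[t_0,1],$$
and let $G$ be constant on $[1,\infty)$. Then $G$ is Lipschitz, $G(t)\ge\sqrt t-\tau$ on $[0,1]$, and
$$\int_0^\infty G'(t)^2\,\mathrm dt=\frac14+\frac14\ln\frac1{t_0}=1 .$$

*Upper bound.* For a real sequence $\vartheta$, put $q_0=0$ and $q_i=\sum_{j\le i}\vartheta_j^2$. Define
$$x_i(\vartheta)=\frac{G(q_i)-G(q_{i-1})}{\vartheta_i},$$
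with $x_i(\vartheta)=0$ if $\vartheta_i=0$. By the Cauchy–Schwarz inequality, $x_i(\vartheta)^2\le\int_{q_{i-1}}^{q_i}(G')^2$, so $x(\vartheta)\in\mathcal X$. Since $G$ is Lipschitz, $x_i$ is a continuous function of $(\vartheta_1,\ldots,\vartheta_i)$.

In stage $m$, pull each of the first $m$ coordinate vectors $m$ times. Let $\widehat\vartheta$ list their average rewards divided by $S$, followed by zeros, and recommend $x(\widehat\vartheta)$. By the law of large numbers, each coordinate of $x(\widehat\vartheta)$ converges in probability to that of $x(\theta/S)$. These vectors lie in the unit ball and $\theta\in\ell_2$ is fixed. Therefore, in probability and boundedly,
$$\langle\theta,x(\widehat\vartheta)\rangle\to\langle\theta,x(\theta/S)\rangle=S\,G\big(\|\theta\|^2/S^2\big)\ge\|\theta\|-\tau S .$$

*Lower bound.* Fix $v>V(\mathcal E_1(F_S))$, a forecaster with $\limsup\mathbb E r_n<v$ throughout the family, and $L\ge1$. For indices $k_1<\cdots<k_L$, put
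$$f_j(x)=\frac S{\sqrt L}\sum_{i\le j}x_{k_i},\qquad j=0,\ldots,L .$$
By the Cauchy–Schwarz inequality, $|f_L|+\sum_j|f_j-f_{j-1}|\le2S\le1$, so this sequence is admissible. Let $\pi$ be as in Lemma 8. By dominated convergence, $\int|x_k|\,\mathrm d\pi\to0$. We can thus choose $k_1,\ldots,k_L$ successively so that (7) holds. The lemma yields one law $P$ with $\Delta(f_j,P)\le v$ for all $j$.

Let $y_i=\int x_{k_i}\,\mathrm dP$, so that $\sum_iy_i^2\le1$. Let $\xi=\sqrt L\,y_i$ on $((i-1)/L,\,i/L]$, and put $\Xi(t)=\int_0^t\xi$. Then $\int_0^1\xi^2\le1$, and the bounds on $\Delta(f_j,P)$ read $\Xi(j/L)\ge\sqrt{j/L}-v/S$. Between grid points, $\Xi$ varies by at most $1/\sqrt L$. Hence
$$\Xi(t)\ge\sqrt t-\frac vS-\frac1{\sqrt L}\qquad\text{for all }t\in[0,1].\tag{12}$$

Let $\gamma$ be the measure with density $t^{-3/2}/4$ on $[t_0,1]$ and an atom of mass $1/2$ at $1$. Then $\gamma([t,1])=G'(t)$ for $t\in(0,1)$. By Fubini's theorem and the Cauchy–Schwarz inequality,
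$$\int\Xi\,\mathrm d\gamma=\int_0^1\xi G'\le1=\int_0^1(G')^2=\int G\,\mathrm d\gamma=\int(\sqrt t-\tau)\,\mathrm d\gamma .$$
Comparison with (12) gives $v/S+1/\sqrt L\ge\tau$. Let $L\to\infty$, and then let $v$ decrease to the value. ■

## 6 Conclusion and open problems

A first moment is enough for consistency with finitely many arms, and separability is enough with bounded rewards. The two facts do not combine. With infinitely many arms and a first-moment bound alone, every forecaster suffers a constant regret infinitely often in some fixed continuous environment. Consistency returns if losses are uniformly integrable, or if the means lie in a convex class, on a compact space, whose maximizers are stable in some $L^1(\pi)$.

Three questions remain. The first is the exact value for infinite compact spaces with finitely many accumulation points, which Theorem 2 places between $B/e$ and $\kappa B$. The second is to characterize explorability for nonconvex classes, where we prove only that stability is necessary, and for classes whose range exceeds $[-B/3,B/3]$. The third is to describe the Banach spaces that satisfy (11) without reference to a measure.
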